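# A Speed Policy with a Sharp Guarantee for All Convex Fuel Functions When Time Windows Are Forecast with Bounded Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When the time windows along a fixed route are known, one schedule, the *good solution*, minimizes bunker consumption for every convex fuel function. We show that it has a counterpart when the windows are only forecast. Forecasts may be revised arbitrarily, provided that the time remaining until each window opens or closes is always known to within a given factor $\kappa$. We give an explicit online policy that does not use the fuel function and meets every true window. No speed cap is imposed, but the policy never exceeds $(\kappa-1)/\ln\kappa$ times the speed that is optimal in hindsight.

For every convex fuel function, the policy's consumption is at most the hindsight optimum for an explicitly averaged fuel function. This bound is sharp in the worst case, even against randomized policies designed for that function. For every power law we obtain the exact optimal competitive ratio. With a cubic law and forecast errors of ±20%, it is 1.042, however many ports there are. The guarantee extends to a fleet on a common route with port-independent minimum and maximum headways, if port stays are zero and the forecasts refer to windows tightened for these headways.

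**Keywords:** Bunker fuel; speed optimization; time window forecasts; competitive analysis.

## Introduction

A vessel saves fuel by sailing slowly and evenly, and it can do so only if it knows when it is wanted at each port. In practice, a berth time is a rough estimate a week ahead and becomes firm as the call approaches. Just-in-time arrival schemes depend on passing these revisions to the vessel (IMO 2020). A vessel that trusts each estimate may be forced into a late sprint, while one that always prepares for the earliest possibility sails too fast. In this paper, we determine how a vessel should respond to the revisions and how much fuel they must cost it in the worst case.

The problem with known windows is well understood. Fagerholt et al. (2010) formulate it, Norstad et al. (2011) propose the Recursive Smoothing Algorithm (RSA), and Hvattum et al. (2013) prove that the RSA is exact. Zhang et al. (2015) characterize the optimum by conditions on adjacent legs. Their good solution is unique and is optimal for every convex fuel function, which matters because the fuel curve is poorly known at low speeds. This independence from the cost function goes back to the string solutions of Dantzig (1971) and Veinott (1971); see Schoot Uiterkamp et al. (2022) for a general treatment.

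Work on uncertainty follows two lines. Maritime studies such as Aydin et al. (2017) and Mulder et al. (2019) use stochastic dynamic programming, which requires a probability model and a fuel function. Worst-case analysis has been developed for the related problem of processor speed scaling (Yao et al. 1995, Bansal et al. 2007), including versions with hidden deadlines (Reddy and Vaze 2017) and predicted workloads (Bamas et al. 2020). The closest model is that of Antoniadis et al. (2022), in which release times and deadlines are predicted once, at the outset. They obtain upper bounds for power functions by shrinking the predicted windows. Their error measure differs from ours, so the bounds are not directly comparable. In a different setting, Banerjee et al. (2026) use majorization to study the minimax optimality of water-filling for online resource allocation.

Our contribution is an exact worst-case solution when forecasts are continually revised, given by a policy that is as independent of the fuel function as the good solution itself. Suppose that all lead times are known to within a factor $\kappa>1$, and put

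$$c=\frac{\kappa-1}{\ln\kappa},\qquad f_\kappa(v)=\frac1{\kappa-1}\int_1^\kappa f\!\left(\frac{cv}{y}\right)dy. \tag{1}$$

The policy keeps the vessel at an average of the positions prescribed by the good solutions of rescaled forecasts. We prove the following.

- The policy meets all windows, and its speed lies between $c/\kappa$ and $c$ times the hindsight speed. For every convex fuel function $f$, it burns at most the hindsight optimum for $f_\kappa$ (Theorem 1).
- For each $f$, every policy can be forced to come arbitrarily close to this bound or to exceed it, already on one leg (Theorem 2). If $f$ is strictly convex, $f_\kappa$ cannot be replaced by any smaller function (Theorem 3). For power laws, the policy has the best possible competitive ratio (Corollary 1).
- The same guarantee holds for each vessel of a fleet with port-independent headway limits, when port stays are zero and the tightened windows are forecast (Theorem 4). This addresses the question on service frequency raised by Zhang et al. (2015).

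Two tools are borrowed. The lattice inequality in Lemma 3 is a standard form of submodularity (Topkis 1978, Murota 2003). Logarithmic weights that equalize the outcome over an adversary's choices are familiar from one-way trading (El-Yaniv et al. 2001). To our knowledge, the policy, the estimate in Lemma 4 and the sharp bounds are new.

The next section states the problem. We then establish the properties of the policy, prove that they cannot be improved, and treat fleets. An example and concluding remarks follow.

## Problem Description

We use the following notation.

| Symbol | Meaning |
|---|---|
| $P_0,\dots,P_n$ | Ports in order of visit |
| $X_i$ | Distance from $P_0$ to $P_i$ |
| $D_i$ | Length $X_{i+1}-X_i>0$ of leg $i$ |
| $[l_i,u_i]$ | True window at $P_i$; we call $l_i$ and $u_i$ its *ends* |
| $E$ | Vector of all true ends |
| $\tau_i,\ T_i,\ v_i$ | Arrival time at $P_i$, leg time $\tau_{i+1}-\tau_i$, and speed $D_i/T_i$ |
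| $x(t)$ | Distance sailed by time $t$ |
| $v^*(t)$ | Speed of the good solution for $E$, with $v^*(t)=0$ for $t>u_n$ |

The vessel departs at time $l_0=u_0=0$. We assume that $0\le l_i\le u_i$ and that $l_i<u_j$ for $i<j$. As in Zhang et al. (2015), port stays are fixed and removed from the clock. All lead times are measured on this clock.

A *plan* is a nondecreasing, absolutely continuous function $x:[0,\infty)\to[0,X_n]$ with $x(l_i)\le X_i\le x(u_i)$ for all $i$. Thus the vessel is at $P_i$ at some time in $[l_i,u_i]$. A *fuel function* is a convex function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. The fuel cost of a plan is $C_f(x)=\int f(x'(t))\,dt$, and $\mathrm{OPT}(f)$ is its minimum over all plans. We impose no maximum speed; Corollary 1 determines the speed reserve that is needed.

**Problem:** The distances and a number $\kappa>1$ are known. At each time $t\ge0$, for each end $e$, the vessel receives a forecast $\hat e(t)$ with

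$$e\le \hat e(t)\le e+(\kappa-1)(e-t)_+ . \tag{2}$$

Nothing else is assumed: forecasts may jump and may contradict one another. A *policy* chooses $x(t)$ from the forecasts received up to time $t$, and must always produce a plan. We seek a policy whose fuel cost is as close as possible to the hindsight optimum.

The one-sided form of (2) is only a normalization. If forecast lead times have relative errors within $\pm\varepsilon$, dividing them by $1-\varepsilon$ gives (2) with $\kappa=(1+\varepsilon)/(1-\varepsilon)$.

We need good solutions for forecast windows, and these may leave no time for some legs. A *scenario* is a vector $z$ of window ends with $z(l_0)=z(u_0)$ and $z(l_i)\le z(u_j)$ for $i\le j$. A *schedule* for $z$ is a sequence $\tau_0\le\dots\le\tau_n$ with $z(l_i)\le\tau_i\le z(u_i)$. Leg $k$ is *blocked* if $z(l_i)=z(u_j)$ for some $i\le k<j$. In that case every schedule has $T_k=0$, and we put $v_k=\infty$. The symbol $\sum'$ denotes a sum over unblocked legs. The true scenario $E$ has no blocked legs.

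**Good Solution:** A schedule for $z$ is *good* if $\tau_n=z(u_n)$ and, for $0<i<n$,

$$v_{i-1}<v_i\ \Rightarrow\ \tau_i=z(l_i),\qquad v_{i-1}>v_i\ \Rightarrow\ \tau_i=z(u_i).$$

Each leg is sailed at constant speed. This is the definition of Zhang et al. (2015), written so as to allow point windows and blocked legs.

For a scenario $z$, define

$$J(z)=\min\Big\{\sum_i (D_i-T_i)_+ : \tau\text{ is a schedule for }z\Big\}.$$

For $\theta>0$, the number $J(\theta z)$ is the distance by which a vessel limited to speed $\theta$ must fall short. The next proposition collects essentially known facts in the form that we need.

**Proposition 1:**

*(a) Every scenario has a good solution that maximizes $\sum' D_i\ln T_i$.*

*(b) If $z\le\tilde z$, their good solutions satisfy $\tau\le\tilde\tau$. In particular, the good solution is unique.*

*(c) Let $\tau$ be good for $z$ and let $\theta>0$. Call $(i,j)$ a run if legs $i,\dots,j-1$ form a maximal sequence with speeds above $\theta$. For any scenario $w$, put*

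$$L_\theta(w)=\sum_{\text{runs }(i,j)}\big(X_j-X_i-w(u_j)+w(l_i)\big).$$

*Then every run has $\tau_i=z(l_i)$ and $\tau_j=z(u_j)$. Moreover,*

$$J(w)\ge L_\theta(w),\qquad J(\theta z)=L_\theta(\theta z)=\sum_i(D_i-\theta T_i)_+ .$$

*Proof.* See the Appendix. □

Every fuel function can be written as

$$f(v)=\int_{[0,\infty)}(v-\theta)_+\,d\mu(\theta) \tag{3}$$

for a nonnegative measure $\mu$. Applying Jensen's inequality on each leg and then Proposition 1(c), we recover the optimality of the good solution: $\mathrm{OPT}(f)=\int f(v^*(t))\,dt$ for every $f$.

## Properties of the Averaging Policy

We first remove the jumps and contradictions from the forecasts. A vector function $b(t)=(b_e(t))_e$ is a *steady forecast* if

1. $b_e(t)=e$ for $t\ge e$;
2. $0\le b_e(t)-b_e(t')\le(\kappa-1)(t'-t)$ for $t<t'$;
3. $b(t)$ is a scenario for every $t$.

Conditions 1 and 2 imply (2). In particular, $b_e(t)>t$ exactly when $e>t$.

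**Lemma 1:** *A steady forecast can be computed online from any forecast satisfying (2). A forecast that is already steady is left unchanged.*

*Proof.* Define

$$\bar u_j(t)=\inf_{s\le t}\hat u_j(s),\qquad \bar l_i(t)=\min\Big\{\inf_{s\le t}\hat l_i(s),\ \min_{j\ge i}\bar u_j(t)\Big\}.$$

These functions are nonincreasing, satisfy (2), and form a scenario at each time. For every end $e$, let

$$b_e(t)=\sup_{0\le s\le t}\big[\bar e(s)-(\kappa-1)(t-s)\big].$$

If $t\ge e$, every term is at most $e$ by (2), and the term $s=t$ equals $e$. This gives condition 1.

The function $b_e(t)+(\kappa-1)t$ is nondecreasing. When $t$ increases to $t'$, the old terms decrease, and each new term is at most $\bar e(t)\le b_e(t)$. This gives condition 2.

The formula preserves inequalities between ends, which gives condition 3. Neither step alters a steady forecast. □

Fix a steady forecast $b$. For $1\le\lambda\le\kappa$, let $z^\lambda(t)$ be the scenario in which all positive lead times are divided by $\lambda$:

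$$z^\lambda_e(t)=\min\{b_e(t),t\}+\frac{(b_e(t)-t)_+}{\lambda}.$$

We call $b(t)=z^1(t)$ the *late* scenario and $a(t)=z^\kappa(t)$ the *early* scenario. At a given time $t$, all these scenarios have the same blocked legs. Since past ends are exact, the blocked legs lie strictly after time $t$. Let $x^\lambda(t)$ be the position at time $t$ of the good solution for $z^\lambda(t)$.

**Averaging Policy:** At time $t$, the vessel is at

$$x(t)=\frac1{\ln\kappa}\int_1^\kappa x^\lambda(t)\,\frac{d\lambda}{\lambda}. \tag{4}$$

Note that each good solution in (4) is computed for the whole voyage from $P_0$, and not from the vessel's present position. The next lemma shows that two good solutions suffice to evaluate (4).

**Lemma 2:** *Let $T_i^-$ and $T_i^+$ be the leg times of the good solutions for $a(t)$ and $b(t)$. Put $\psi_\theta(t)=J(\theta b(t))-J(\kappa\theta a(t))$. Then*

$$x(t)=\frac1{\ln\kappa}{\sum_i}' D_i\ln\frac{\kappa T_i^-}{T_i^+}=\frac1{\ln\kappa}\int_0^\infty\psi_\theta(t)\,\frac{d\theta}{\theta}. \tag{5}$$

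*Proof.* Let $W(\lambda)$ be the maximum of $\sum' D_i\ln(\lambda T_i)$ over schedules for $z^\lambda(t)$. By Proposition 1, the good solution attains it. Let $\omega_i$ be the fraction of leg $i$ that this solution has completed by time $t$, so that $x^\lambda(t)=\sum' D_i\omega_i$.

For $\lambda'\in[1,\kappa]$, multiply all positive lead times $\tau_i-t$ of this solution by $\lambda/\lambda'$. The result is a schedule for $z^{\lambda'}(t)$. Its leg times $\tilde T_i$ satisfy

$$\lambda'\tilde T_i=\lambda T_i\Big(\omega_i\frac{\lambda'}{\lambda}+1-\omega_i\Big)\ge\lambda T_i\Big(\frac{\lambda'}{\lambda}\Big)^{\omega_i}$$

by the weighted arithmetic–geometric mean inequality. Hence

$$W(\lambda')\ge W(\lambda)+(\ln\lambda'-\ln\lambda)\,x^\lambda(t).$$

Thus $W$ is a convex function of $\ln\lambda$ with bounded subgradient $x^\lambda(t)$. The integral in (4) therefore equals $W(\kappa)-W(1)$, which is the first equality.

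By Proposition 1(c),

$$\psi_\theta(t)=\sum_i\big[(D_i-\theta T_i^+)_+-(D_i-\kappa\theta T_i^-)_+\big],$$

and blocked legs contribute zero. The second equality now follows from Frullani's integral

$$\int_0^\infty\big[(D-\theta T)_+-(D-\theta T')_+\big]\frac{d\theta}\theta=D\ln\frac{T'}{T}\qquad(T,T'>0).\qquad\square$$

It is not yet clear that (4) is nondecreasing or has bounded speed. Forecasts for different ports can move in opposite directions, and a forecast scenario can contain arbitrarily fast legs. We control these effects for one value of $\theta$ at a time.

**Lemma 3:** *The value of $J$ is unchanged when a constant is added to all ends. For scenarios $z$ and $w$, their componentwise maximum and minimum are scenarios, and*

$$J(z\vee w)+J(z\wedge w)\le J(z)+J(w).$$

*Proof.* The first two claims follow from the definitions. Take minimizing schedules $\sigma$ for $z$ and $\tau$ for $w$. Then $\sigma\vee\tau$ and $\sigma\wedge\tau$ are schedules for $z\vee w$ and $z\wedge w$. On each leg, the two new leg times lie between the two old ones and have the same sum. The inequality follows because $(D_i-T)_+$ is convex in $T$. □

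The next lemma is the main step. It bounds the change in $\psi_\theta$, which is computed from forecasts, in terms of the unknown hindsight speed.

**Lemma 4:** *Let $0\le t<t'$, and suppose that no true end lies in $(t,t')$, so that $v^*$ has a constant value $v$ there. Let $\theta>0$ and $\delta=(\kappa-1)\theta(t'-t)$. Then*

$$\delta\,\mathbf 1\{v>\kappa\theta\}\ \le\ \psi_\theta(t')-\psi_\theta(t)\ \le\ \delta\,\mathbf 1\{v>\theta\}.$$

*Proof.* Call an end *past* if $e\le t$ and *future* if $e\ge t'$. Write a scenario as $(p\mid r)$, with past part $p$ and future part $r$. A scalar added to a vector is added to every entry.

Suppose that two scenarios and a scalar $m$ satisfy $p_2-p_1\le m\le r_2-r_1$. Applying Lemma 3 to $(p_1\mid r_1)$ and $(p_2\mid r_2)-m$ gives

$$J(p_1\mid r_2-m)+J(p_2\mid r_1+m)\le J(p_1\mid r_1)+J(p_2\mid r_2). \tag{6}$$

Now put $m=(\kappa-1)\theta t$ and write

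$$\theta b(t)=(p\mid q),\qquad \theta b(t')=(p\mid q'),\qquad \theta E=(p\mid q^*).$$

The definition of the early scenario gives

$$\kappa\theta a(t)=(\kappa p\mid q+m),\qquad \kappa\theta a(t')=(\kappa p\mid q'+m+\delta).$$

Since $b$ is steady,

$$q^*\le q'\le q\le q'+\delta,\qquad q'+m\le\kappa q^*-\delta. \tag{7}$$

Every vector at which we evaluate $J$ below is a scenario. Each of its two parts inherits the required inequalities from $b(t)$, $b(t')$ or $E$, and its future entries exceed its past entries.

Define

$$\Psi(r)=J(p\mid r)-J(\kappa p\mid r+m),\qquad G_\pi(r)=J(\pi\mid r)-J(\pi\mid r+\delta),$$

where $\pi$ is $p$ or $\kappa p$. Both functions are nonincreasing in $r$. To see this, let $r\le\tilde r$. For $\Psi$, apply (6) to $(p\mid r)$ and $(\kappa p\mid\tilde r+m)$, noting that $(\kappa-1)p\le m$. For $G_\pi$, apply (6) to $(\pi\mid r)$ and $(\pi\mid\tilde r+\delta)$, with $\delta$ in place of $m$.

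We have $\psi_\theta(t)=\Psi(q)$, which lies between $\Psi(q'+\delta)$ and $\Psi(q')$ by (7). Using (7) again,

$$\psi_\theta(t')-\psi_\theta(t)\le\psi_\theta(t')-\Psi(q'+\delta)=G_p(q')\le G_p(q^*),$$

$$\psi_\theta(t')-\psi_\theta(t)\ge\psi_\theta(t')-\Psi(q')=G_{\kappa p}(q'+m)\ge G_{\kappa p}(\kappa q^*-\delta).$$

The right-hand sides involve only the true scenario, to which we apply Proposition 1(c). Adding $\delta$ to all future ends changes the term of a run in $L_\theta$ only if the run starts at a past end and finishes at a future end. There is exactly one such run if $v>\theta$, and none otherwise. Hence

$$J(p\mid q^*+\delta)\ge L_\theta(p\mid q^*+\delta)=J(\theta E)-\delta\,\mathbf 1\{v>\theta\},$$

that is, $G_p(q^*)\le\delta\,\mathbf 1\{v>\theta\}$. In the same way,

$$J(\kappa p\mid\kappa q^*-\delta)\ge L_{\kappa\theta}(\kappa p\mid\kappa q^*-\delta)=J(\kappa\theta E)+\delta\,\mathbf 1\{v>\kappa\theta\},$$

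that is, $G_{\kappa p}(\kappa q^*-\delta)\ge\delta\,\mathbf 1\{v>\kappa\theta\}$. □

**Theorem 1:** *For every voyage and every steady forecast, the averaging policy produces a plan $x$. Its speed satisfies*

$$\frac c\kappa\,v^*(t)\le x'(t)\le c\,v^*(t)\quad\text{for almost every }t, \tag{8}$$

*and, simultaneously for all fuel functions $f$,*

$$C_f(x)\le \mathrm{OPT}(f_\kappa). \tag{9}$$

*After the processing in Lemma 1, the same holds for every forecast satisfying (2).*

*Proof.* Integrating Lemma 4 against $d\theta/(\theta\ln\kappa)$ and using (5) gives

$$\frac c\kappa\,v\,(t'-t)\le x(t')-x(t)\le c\,v\,(t'-t).$$

There are finitely many ends, so $x$ is nondecreasing and Lipschitz, and (8) holds.

At time $l_i$, the end $l_i$ is exact in every scenario $z^\lambda$, so $x^\lambda(l_i)\le X_i$. Similarly, $x^\lambda(u_i)\ge X_i$. Averaging preserves these inequalities. Hence $x$ is a plan.

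Let $A(\theta)=J(\theta E)=\int(v^*(t)-\theta)_+\,dt$. We have $\psi_\theta(0)=0$, because $b(0)=\kappa a(0)$. Once all ends have passed, $\psi_\theta(t)=A(\theta)-A(\kappa\theta)$.

Fix $\eta>0$, and split the integral in (5) at $\eta$ to write $x=x_{\rm low}+x_{\rm high}$. By Lemma 4, both parts are nondecreasing and Lipschitz, and $x'_{\rm low}\le c\eta$. Thus $(x'-c\eta)_+\le x'_{\rm high}$ almost everywhere, and

$$\int(x'-c\eta)_+\,dt\le\frac1{\ln\kappa}\int_\eta^\infty\big[A(\theta)-A(\kappa\theta)\big]\frac{d\theta}\theta=\frac1{\ln\kappa}\int_\eta^{\kappa\eta}A(\theta)\,\frac{d\theta}\theta. \tag{10}$$

For $f(v)=(v-c\eta)_+$, the substitution $\theta=\eta y$ in (1) gives

$$f_\kappa(v)=\frac1{\ln\kappa}\int_\eta^{\kappa\eta}(v-\theta)_+\,\frac{d\theta}\theta .$$

So (10) is exactly (9) for this $f$. For $f(v)=v$, both sides of (9) equal $X_n$. Since $C_f(x)$ and $\mathrm{OPT}(f_\kappa)=\int f_\kappa(v^*)\,dt$ are both linear in $f$, the representation (3) completes the proof. □

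## Optimality of the Averaging Policy

We now show that knowledge of the fuel function does not allow a policy to improve on (9). A single leg of length $D$ with window $[0,u]$ suffices.

Fix $B>0$. An *extreme forecast* of $u$ is a continuous function $b$ with $b(0)=B$ that consists of finitely many phases. In a *falling* phase its slope is $-(\kappa-1)$, and in a *level* phase its slope is zero. The deadline is the time $u$ at which $b(u)=u$, and $b$ is constant afterwards. Such a forecast is steady, and $B/\kappa\le u\le B$.

**Lemma 5:** *Under an extreme forecast, the averaging policy has speed $cD/b(t)$ in falling phases and $cD/(b(t)+(\kappa-1)t)$ in level phases. It satisfies (9) with equality for every $f$.*

*Proof.* Put $g(t)=b(t)+(\kappa-1)t=\kappa a(t)$. By (5), $x=D\ln(g/b)/\ln\kappa$. In a falling phase, $g$ is constant and $b$ decreases at rate $\kappa-1$. In a level phase, $b$ is constant and $g$ increases at rate $\kappa-1$. This gives the speeds.

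Over the voyage, $b$ goes from $B$ to $u$ and $g$ goes from $B$ to $\kappa u$. Therefore

$$C_f(x)=\frac1{\kappa-1}\Big(\int_u^B+\int_B^{\kappa u}\Big)f(cD/y)\,dy=u\,f_\kappa(D/u).\qquad\square$$

**Theorem 2:** *Let $f$ be a fuel function and let $D,B,\zeta>0$. For every policy, possibly randomized and dependent on $f$, there is an extreme forecast starting at $B$ under which the expected fuel cost is at least $\mathrm{OPT}(f_\kappa)-\zeta$.*

*Proof.* The expected position of a randomized policy defines a deterministic policy. By Jensen's inequality, its cost is at most the expected cost. We may therefore assume that the policy is deterministic.

Let $y$ be its plan, let $x$ be the plan of the averaging policy, and put $\Delta=y-x$. Then $\Delta(0)=\Delta(u)=0$. With $f'$ denoting the right derivative, define

$$w=f'(x')-f'(cD/B),\qquad \beta=f(y')-f(x')-f'(x')\Delta'.$$

Convexity gives $\beta\ge0$. Since $\int_0^u\Delta'\,dt=0$,

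$$C_f(y)-C_f(x)=\int_0^u\beta\,dt+\int_0^u w\,\Delta'\,dt. \tag{11}$$

By Lemma 5, $w$ is nonnegative and nondecreasing within a falling phase. It is nonpositive and nonincreasing within a level phase. Also $|w|\le M:=f'(\kappa cD/B)$.

By the second mean value theorem for integrals, a phase $[r,s]$ contributes $w(s-)\,(\Delta(s)-\Delta(\xi))$ to the last integral in (11), for some $\xi\in[r,s]$. A falling phase thus makes a nonnegative contribution if $\Delta$ attains its maximum over the phase at the end. The same holds for a level phase if $\Delta$ attains its minimum at the end.

Choose $\gamma>0$ and construct the forecast by the following rule: *fall until $\Delta=\gamma$, stay level until $\Delta=-\gamma$, and repeat until the deadline is reached.* The rule is well defined because positions up to time $t$ depend only on forecasts up to time $t$.

The rule produces finitely many phases. Otherwise the switching times would converge. Continuing $b$ as a constant from their limit would give a steady forecast under which $\Delta$ is discontinuous, which is impossible.

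Every phase except the last makes a nonnegative contribution. The last ends with $\Delta=0$, so it contributes at least $-M\gamma$. Hence $C_f(y)\ge\mathrm{OPT}(f_\kappa)-M\gamma$ by Lemma 5. It remains to take $M\gamma\le\zeta$. □

The same argument gives a counterpart of the uniqueness of the good solution.

**Theorem 3:** *Let $f$ be strictly convex. A deterministic policy that always satisfies (9) for this one function agrees with the averaging policy under every extreme forecast. Consequently, if $g\le f_\kappa$ and some policy always has fuel cost at most $\int_0^{u_n} g(v^*)\,dt$, then $g=f_\kappa$ on $(0,\infty)$.*

*Proof.* Suppose that the policies differ under some extreme forecast. Let $[r,s]$ be the first phase in which $\Delta$ is not identically zero. We treat a falling phase; for a level phase, exchange the two kinds of phase and replace $\Delta$ by $-\Delta$.

*Case 1: $\Delta$ is positive somewhere in $[r,s]$.* End the phase at a maximizer $s'$ of $\Delta$. From there, follow the rule in the proof of Theorem 2, starting with a level phase.

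*Case 2: $\Delta\le0$ on $[r,s]$.* Follow that rule from time $r$, starting with a falling phase. This phase lasts at least until $s':=s$.

In both cases the forecast up to $s'$ is unchanged, and the last integral in (11) is at least $-M\gamma$. By strict convexity, $\int_r^{s'}\beta\,dt$ is positive, and it does not depend on $\gamma$. For small $\gamma$, the policy therefore violates (9), a contradiction.

The final statement follows from Lemma 5, since every positive speed $D/u$ arises under some extreme forecast. □

The *competitive ratio* of a policy is the supremum of its expected fuel cost divided by $\mathrm{OPT}(f)$, over all voyages and forecasts.

**Corollary 1:** *For $f(v)=v^\alpha$ with $\alpha>1$, the smallest competitive ratio of any deterministic or randomized policy is*

$$R_\alpha(\kappa)=\Big(\frac{\kappa-1}{\ln\kappa}\Big)^{\alpha}\,\frac{1-\kappa^{1-\alpha}}{(\alpha-1)(\kappa-1)}.$$

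*The averaging policy attains it for all $\alpha$ at once. Moreover, $c$ is the smallest constant such that some policy always keeps its speed at or below $c\max_t v^*(t)$.*

*Proof.* Here $f_\kappa=R_\alpha(\kappa)f$, so the first two claims follow from Theorems 1 and 2. The constant $c$ suffices by (8). If $c'$ suffices, the ratio on one leg is at most $(c')^\alpha$. Thus $c'\ge R_\alpha(\kappa)^{1/\alpha}$, which tends to $c$ as $\alpha\to\infty$. □

The result also applies when errors grow less than proportionally with the lead time.

**Corollary 2:** *Replace (2) by $e\le\hat e(t)\le e+\rho((e-t)_+)$, where $\rho\ge0$ is concave, $\rho(0)=0$ and $\rho\not\equiv0$. Let $\kappa=1+\lim_{s\downarrow0}\rho(s)/s$. For $f(v)=v^\alpha$ with $\alpha>1$, the smallest competitive ratio is $R_\alpha(\kappa)$ if $\kappa$ is finite. Otherwise no finite ratio is possible.*

*Proof.* If $\kappa$ is finite, then $\rho(s)\le(\kappa-1)s$ and Theorem 1 applies. For any $1<\kappa'<\kappa$, we have $\rho(s)\ge(\kappa'-1)s$ on some interval $[0,B]$. The forecasts used in Theorem 2 with $\kappa'$ and $B$ are then admissible, so the ratio is at least $R_\alpha(\kappa')$. Let $\kappa'\uparrow\kappa$. □

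## Fleet with Service Frequency

Let vessels $1,\dots,N$ sail the same route, with zero port stays. Vessel $k$ has a known departure time $d_k$, its own windows, none of which opens before $d_k$, and its own fuel function $f^k$. At every port, including $P_0$, consecutive arrivals must satisfy

$$h_k\le\tau_i^{k+1}-\tau_i^k\le H_k, \tag{12}$$

where $0\le h_k\le H_k$. The lower limit separates the vessels, and the upper limit enforces a service frequency. We assume that a feasible fleet schedule with positive leg times exists.

At one port, the arrival vectors that satisfy its windows and (12) form a compact set closed under $\vee$ and $\wedge$. This set has a least and a greatest element. Taking these as the window ends does not change the feasible schedules, and we call the resulting windows *tightened*. Corresponding tightened ends satisfy

$$e^k+h_k\le e^{k+1}\le e^k+H_k. \tag{13}$$

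**Theorem 4:**

*(a) The good solutions of the individual vessels for the tightened windows satisfy (12). They minimize the fuel cost of every vessel simultaneously, for all fuel functions $f^1,\dots,f^N$.*

*(b) Suppose that the tightened ends are forecast with accuracy (2). Then one online policy, independent of the fuel functions, meets all windows and (12). Under this policy every vessel satisfies (8) and (9) relative to its schedule in (a).*

*Proof.* Shifting a scenario in time shifts its good solution. Hence (13) and Proposition 1(b) give (12). Each vessel's good solution is optimal for its tightened windows even without (12), which proves (a).

For (b), we construct steady forecasts $b^k$ in order. Let $b^1$ be given by Lemma 1. Given $b^k$, extend it as a constant to times before $d_k$, and write $h=h_k$ and $H=H_k$. Let $\tilde b$ be the steady forecast that Lemma 1 gives for vessel $k+1$. For $t\ge d_{k+1}$, put

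$$b^{k+1}(t)=\Big[\tilde b(t)\vee\big(b^k(t-h)+h\big)\Big]\wedge\big(b^k(t-H)+H\big).$$

This uses only information available at time $t$.

Conditions 2 and 3 of a steady forecast are preserved by shifts, maxima and minima. For condition 1, let $t\ge e^{k+1}$. Then $t-h\ge e^k$, and (13) gives

$$b^k_e(t-h)+h=e^k+h\le e^{k+1}\le e^k+H\le b^k_e(t-H)+H.$$

So $b^{k+1}_e(t)=e^{k+1}$, and $b^{k+1}$ is steady.

Let each vessel follow the averaging policy for its own $b^k$, with time counted from its departure. Theorem 1 gives the windows, (8) and (9). It remains to verify (12).

Since $b^k$ is nonincreasing and $h\le H$, the lower limit in the definition of $b^{k+1}$ never exceeds the upper limit. Therefore, for $t\ge d_k$,

$$b^{k+1}(t+H)-H\ \le\ b^k(t)\ \le\ b^{k+1}(t+h)-h,$$

where the second inequality is asserted when $t+h\ge d_{k+1}$. Dividing positive lead times by $\lambda$ preserves these inequalities. Proposition 1(b) then orders the corresponding good solutions, and hence their positions. Averaging over $\lambda$ gives

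$$x_{k+1}(t+h)\le x_k(t)\le x_{k+1}(t+H).$$

The left inequality is trivial if vessel $k+1$ has not departed by time $t+h$. By (8), each plan is strictly increasing until it reaches $P_n$. Comparing the times at which the two plans reach $X_i$ gives (12). □

## Example

Take the cubic fuel law, and suppose that lead times are forecast with relative errors within $\pm\varepsilon$. Substituting $\kappa=(1+\varepsilon)/(1-\varepsilon)$ in Corollary 1 gives

$$R_3=\frac1{(1-\varepsilon^2)^2}\Big(\frac{\varepsilon}{\operatorname{artanh}\varepsilon}\Big)^3=1+\varepsilon^2+O(\varepsilon^4).$$

The loss is thus of second order in the error, although the windows are hard constraints and may be arbitrarily narrow.

For comparison, consider continually re-solving from the present position with the forecast taken at face value. Let $D=u=1$, and let the forecast lead time always be $(1+\varepsilon)(1-t)$. The remaining distance $r$ satisfies $r'=-r/((1+\varepsilon)(1-t))$, so $r=(1-t)^{1/(1+\varepsilon)}$. The speed is unbounded for every $\varepsilon>0$. The fuel ratio is $1/((1+\varepsilon)^2(1-2\varepsilon))$ for $\varepsilon<1/2$, and infinite otherwise.

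| Relative error | $\kappa$ | Speed reserve $c$ | Averaging policy, worst case over all voyages | Re-solving, on the leg above |
|---|---|---|---|---|
| ±1/10 | 11/9 | 1.107 | 1.010 | 1.033 |
| ±1/5 | 3/2 | 1.233 | 1.042 | 1.157 |
| ±1/3 | 2 | 1.443 | 1.126 | 1.688 |
| ±1/2 | 3 | 1.820 | 1.341 | ∞ |

## Conclusion

The good solution lets a vessel minimize fuel without knowing its fuel curve. We have shown that a worst-case form of this property survives when lead times are known only to within a given factor. A policy computed from two good solutions meets every window and satisfies an explicit bound for all convex fuel functions (Theorem 1). The bound is sharp for each function separately (Theorems 2 and 3), and it yields the exact competitive ratio for power laws. The worst case occurs on one leg. Additional ports add nothing to the bound, and neither do port-independent headways when the tightened windows are forecast (Theorem 4).

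Our optimality statements concern the worst case, and a particular multi-port forecast may admit a better policy. Finding that policy is one direction for further work. Others are to treat an unknown $\kappa$, headways that vary by port, and simultaneous uncertainty in windows and weather.

## Appendix

*Proof of Proposition 1.*

(a) The times $\tau_i=\max_{h\le i}z(l_h)$ form a schedule. If leg $k$ is unblocked, keep these times for $i\le k$ and use $\tau_i=\min_{h\ge i}z(u_h)$ for $i>k$. This gives a schedule with $T_k>0$. An average of these schedules has positive time on every unblocked leg. By compactness, $\sum' D_i\ln T_i$ has a maximizer $\tau$, and this maximizer has positive time on every unblocked leg.

We check the conditions at $P_i$ for $0<i<n$.

- If both adjacent legs are unblocked, the derivative of the objective in $\tau_i$ is $v_{i-1}-v_i$. Only the window at $P_i$ restricts small changes of $\tau_i$, so the conditions hold.
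- If leg $i$ is blocked and leg $i-1$ is not, then $z(l_h)=z(u_j)$ for some $h\le i<j$. We must have $h=i$, so $\tau_i=z(l_i)$.
- If leg $i-1$ is blocked and leg $i$ is not, the symmetric argument gives $\tau_i=z(u_i)$.
- If both are blocked, there is nothing to check.

Finally, $\tau_n=z(u_n)$. This is forced if the last leg is blocked, and otherwise the objective increases with $\tau_n$.

(b) Suppose that $\max_i(\tau_i-\tilde\tau_i)>0$, and let $i$ be the largest index attaining the maximum. Then $\tau_i>z(l_i)$ and $\tilde\tau_i<\tilde z(u_i)$. Hence $0<i<n$, $v_i\le v_{i-1}$ and $\tilde v_{i-1}\le\tilde v_i$. The choice of $i$ gives $T_{i-1}\ge\tilde T_{i-1}$ and $T_i<\tilde T_i$. Therefore

$$v_i\le v_{i-1}\le\tilde v_{i-1}\le\tilde v_i<v_i,$$

a contradiction.

(c) A run starts at $P_0$ or at an increase in speed, so $\tau_i=z(l_i)$. It finishes at $P_n$ or at a decrease in speed, so $\tau_j=z(u_j)$. For any schedule $\sigma$ of any scenario $w$,

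$$\sum_k\big(D_k-(\sigma_{k+1}-\sigma_k)\big)_+\ \ge\sum_{\text{runs }(i,j)}(X_j-X_i-\sigma_j+\sigma_i)\ \ge\ L_\theta(w).$$

Both inequalities are equalities for $w=\theta z$ and $\sigma=\theta\tau$. □
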